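\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Xc}{X_{\mathrm{corr}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Maximal Rank Sums of Squares in Super-Resolution:\\ Sharp Separation and Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a complex measure on the circle with $s$ atoms at mutual distance at least $\Delta$, observed through $N=2n+1$ consecutive Fourier coefficients, and let $\eta$ interpolate its signs. Cosse proposed an explicit Gram matrix for $1-|\eta|^2$ and argued that it is positive semidefinite of maximal rank when $\Delta\gtrsim s^2/N$, subject to an unverified hypothesis on a matrix of size about $10^{10}$. We prove this conclusion unconditionally for $\Delta\geq Cs/N$, and show that it can fail for $\Delta\le s/(72N)$. An exact formula for the spectrum of the relevant operator replaces the numerical hypothesis. We then give a second construction, which needs only $\Delta\geq2.1/n$ and survives compression. For arbitrary signs, a random set of $(N^{1/2}+N^{1/3}s^{2/3})\log^4N$ frequencies carries a well conditioned Gram matrix of maximal rank, so the semidefinite program indexed by these frequencies alone recovers $\mu$. For $s\geq N^{1/4}$, this number of random frequencies is optimal up to logarithmic factors.
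\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We study the recovery of a measure $\mu=\sum_{\tau\in S}\alpha_\tau\delta_\tau$ on $\mathbb R/\mathbb Z$ from its Fourier coefficients on a subset $T$ of $\Omega=\{-n,\dots,n\}$. Write $N=2n+1$, $s=|S|$, $\sigma_\tau=\alpha_\tau/|\alpha_\tau|$ and $e(x)=e^{2\pi ix}$. Let $\Delta$ be the least wrap-around distance $|\tau-\tau'|$ between two atoms, with $\Delta=1$ if $s=1$. Set
\[
\psi(\theta)=(e(-k\theta))_{k\in\Omega},\qquad U=[\psi(\tau)]_{\tau\in S},\qquad U_T=1_TU,
\]
where $1_T$ is the coordinate projector onto $\C^T\subseteq\C^\Omega$. The data are $y=U_T\alpha$. We identify $x\in\C^\Omega$ with the trigonometric polynomial $x(\theta)=\psi(\theta)^*x$, and we call $Q$ a Gram matrix of the polynomial $\cT(Q)(\theta)=\psi(\theta)^*Q\psi(\theta)$. The $\ell$th coefficient of $\cT(Q)$ is $\sum_{a-b=\ell}Q_{ab}$.

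Minimizing the total variation under the data constraint is dual to maximizing $\mathrm{Re}\,\eta^*y$ over $\eta\in\C^T$ with $\|\eta\|_\infty\leq1$. If $1-|\eta|^2$ is required to be a sum of squared moduli of polynomials in $\C^T$, one obtains the \emph{compressed program}
\begin{equation}\label{dual}
\max_{\eta\in\C^T,\ H\in\C^{T\times T}}\ \mathrm{Re}\,\eta^*y\quad\text{subject to}\quad H\succeq\eta\eta^*,\quad\cT(H)=1,
\end{equation}
whose own dual is
\begin{equation}\label{primal}
\min_{u,t}\ \frac{u_0+t}2\quad\text{subject to}\quad X=\begin{bmatrix}(u_{a-b})_{a,b\in T}&y\\y^*&t\end{bmatrix}\succeq0 .
\end{equation}
Both have matrix size $|T|+1$. For $T=\Omega$ the Fej\'er--Riesz theorem shows that nothing is lost in passing to \eqref{dual}. For other sets $T$ it gives no such guarantee.

A \emph{certificate on $T$} is a pair $\eta\in\C^T$, $Q\in\C^{T\times T}$ with
\[
\eta(\tau)=\sigma_\tau\quad(\tau\in S),\qquad Q\succeq0,\qquad\cT(Q)=1-|\eta|^2 .
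\]
One exists exactly when \eqref{dual} has the value $\|\mu\|_{\rm TV}$. Necessarily $QU_T=0$, so when $U_T$ is injective the \emph{maximal rank} of $Q$ is $|T|-s$. Let $P_{U_T}^\perp$ be the orthogonal projector onto $\C^T\cap\ker U^*$.

For $T=\Omega$, Cosse \cite{Cosse} proposed the following candidate. Let $\eta_\star$ be the linear combination of the translates by $\tau\in S$ of the Dirichlet kernel and of its derivative for which $\eta_\star(\tau)=\sigma_\tau$ and $\eta_\star'(\tau)=0$ on $S$. Put
\begin{equation}\label{ansatz}
Q_\star=\tfrac1NP_U^\perp+\Xc,\qquad
\Xc=\operatorname{argmin}\Big\{\|X\|_F:\ \cT\big(\tfrac1NP_U^\perp+P_U^\perp XP_U^\perp\big)=1-|\eta_\star|^2\Big\}.
\end{equation}
The main theorem of \cite{Cosse} obtains a maximal rank sum of squares from this matrix, for $\sigma\equiv1$ and large $n$. It assumes a lower bound on the singular values of a matrix of size about $10^{10}$, which could not be checked, and its proof needs $\Delta\gtrsim s^2/N$ up to logarithms. Our first result removes the assumption and finds the correct order of the separation.

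\begin{theorem}\label{thm1}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] If $\Delta\geq Cs/N$, then for all signs $\sigma$,
\[
\Big(1-\frac{Cs}{2N\Delta}\Big)\frac{P_U^\perp}N\preceq Q_\star\preceq\Big(1+\frac{Cs}{2N\Delta}\Big)\frac{P_U^\perp}N .
\]
In particular $(\eta_\star,Q_\star)$ is a certificate of rank $N-s$.
\item[(ii)] If $s$ divides $n$, $S=\{j/s:0\le j<s\}$, $\sigma\equiv1$ and $\Delta\le s/(72N)$, then $Q_\star$ is not positive semidefinite.
\end{enumerate}
\end{theorem}

Since $\Delta\le1/s$, the condition in (i) allows only $O(\sqrt N)$ atoms. Moreover, \eqref{ansatz} was meant as a first step towards a certificate on a small set $T$. Our main result lifts the restriction on $s$ and provides that certificate.

\begin{theorem}\label{thm2}
There are absolute constants $c,C,N_0>0$ such that the following hold for $N\geq N_0$, $\Delta\geq2.1/n$ and any fixed signs $\sigma$.
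\begin{enumerate}
\item[(i)] There is a certificate on $\Omega$ with $\frac cNP_U^\perp\preceq Q\preceq\frac CNP_U^\perp$.
\item[(ii)] Let $T$ contain each element of $\Omega$ independently with probability $M/N\le1/2$, where
\begin{equation}\label{size}
M\geq\big(N^{1/2}+N^{1/3}s^{2/3}\big)\log^4N .
\end{equation}
With probability at least $1-N^{-10}$ there is a certificate on $T$ of rank $|T|-s$, with
\[
\frac cMP_{U_T}^\perp\preceq Q\preceq\frac{\log^2N}MP_{U_T}^\perp\qquad\text{and}\qquad|\eta|<1\ \text{ outside }S .
\]
\end{enumerate}
\end{theorem}

As $\tr Q\le1$, the lower bounds on $Q$ are optimal up to a constant.

\begin{corollary}[unique recovery]\label{cor}
In the setting of Theorem~\ref{thm2}(ii), with probability at least $1-N^{-7}$, the only optimal matrix of \eqref{primal} is the one with upper left block $U_T\diag(|\alpha_\tau|)U_T^*$ and $t=\|\mu\|_{\rm TV}$. The vector $1_T\psi(\theta)$ lies in the range of this block exactly when $\theta\in S$.
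\end{corollary}

The term $N^{1/3}s^{2/3}$ cannot be avoided, whatever the interpolant and whatever the rank.

\begin{theorem}\label{thm3}
Let $N\geq N_0$, let $S$ be any set with $\log^4N\le s\le N$, and let the $\alpha_\tau$ be independent and uniform on the unit circle. Let $T$ contain each element of $\Omega$ independently with probability $M/N$, where $M\le N^{1/3}s^{2/3}/\log^2N$. With probability at least $1-N^{-10}$, the value of \eqref{dual} is at most $\frac12\|\mu\|_{\rm TV}$, so there is no certificate on $T$.
\end{theorem}

Theorems~\ref{thm2} and~\ref{thm3} match up to logarithms for all $s\geq N^{1/4}$. We do not construct certificates for $M<\sqrt N$, and we do not claim that \eqref{size} is optimal for smaller $s$.

\subsection{Related work}

Cand\`es and Fernandez-Granda \cite{CFG} proved that total variation minimization is exact for $T=\Omega$ and $\Delta\geq2/n$. Tang, Bhaskar, Shah and Recht \cite{TBSR} reduced the number of samples to $s$ times a polylogarithm when the signs are random. Poon, Keriven and Peyr\'e \cite{PKP} treated fixed signs by means of the golfing scheme of Gross \cite{Gross}. These results make $\eta$ sparse, but the Gram matrix in the semidefinite formulation is still indexed by all of $\Omega$.

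The compressed program is due to Ferreira Da Costa and Dai \cite{FD1,FD2}. Theorem II.4 of the preprint \cite{FD1} asserts that it is equivalent to the dual of total variation minimization. In view of \cite{TBSR}, Theorem~\ref{thm3} shows that this cannot hold in general. Ferreira Da Costa and Chi \cite{FC} proved exactness of a compressed program for positive measures observed on a difference set. Fawzi, Saunderson and Parrilo \cite{FSP} constructed sums of squares on specially designed frequency sets in finite abelian groups.

For $T=\Omega$, the mere existence of a maximal rank Gram matrix follows from the factorization of nonnegative univariate polynomials; see \cite{Tsu,CPSV}. Theorem~\ref{thm2}(i) is a short quantitative version of that fact. The substance of our results lies in the analysis of the particular matrix \eqref{ansatz}, and in the case $T\neq\Omega$.

The plan of proving Theorem~\ref{thm1}(i) through a spectral gap and an error estimate is Cosse's. We compute the gap by letting a conditional expectation act on polynomials, a familiar device for Markov operators \cite{DKS}. The proof of Theorem~\ref{thm2}(ii) adapts golfing to the cone of sums of squares, and gives a Fej\'er--Riesz theorem for random frequency sets (Lemma~\ref{lemFR}). The proof of Theorem~\ref{thm3} uses the standard decoupling by a random partition \cite{dlPG}.

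Throughout, $\|\cdot\|$ is the Euclidean or operator norm. For a trigonometric polynomial $g$, $\|g\|_r$ is its $L^r$ norm and $\|\hat g\|_\infty$ is the largest modulus of its coefficients. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $N$, $M$ or $\mu$.

\section{Proof of Theorem~\ref{thm1}}

\subsection{Ansatz}

Let $\Lambda=N\Delta$, $P_U=I-P_U^\perp$ and $\cR X=P_U^\perp XP_U^\perp$. Let $\Pi$ be the orthogonal projector onto the Toeplitz matrices. It averages each diagonal, so $\Pi X=\Pi X'$ if and only if $\cT(X)=\cT(X')$. The constraint in \eqref{ansatz} therefore reads
\[
\Pi\cR X=X_0,\qquad X_0:=\Pi\big(\tfrac1NP_U-\eta_\star\eta_\star^*\big).
\]
On the space of Toeplitz matrices consider the self-adjoint operator $\cM=\Id-\Pi\cR$, whose spectrum lies in $[0,1]$. The map $\cT$ conjugates it to the operator $\Id-\mathcal A\tilde{\mathcal A}^*$ of \cite{Cosse}. Let $\mathcal K$ be the span of the Toeplitz matrices $(\psi\psi^*)(\tau)$ and $(\psi\psi^*)'(\tau)$, $\tau\in S$. It has dimension $2s$ when $s<N$. It is annihilated by $\cR$, so $\cM=\Id$ on $\mathcal K$.

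The next two lemmas are proved in Sections~\ref{secgap} and~\ref{secerr}.

\begin{lemma}\label{lemgap}
If $s=1$, the nonzero eigenvalues of $\cM$, with multiplicity, are
\[
1\qquad\text{and}\qquad\frac2{k(k+1)},\quad k=1,\dots,N-1 .
\]
For any $s$, if $\Lambda/s$ exceeds a large constant, the norm of $\cM$ on $\mathcal K^\perp$ is at most $\frac13+O(\sqrt{s/\Lambda})$.
\end{lemma}

The values $\frac23,\frac56,\frac9{10},\frac{14}{15}$ that this gives for $\Id-\cM$ can be recognized in the numerical spectrum plotted in \cite{Cosse}.

\begin{lemma}\label{lemerr}
If $\Lambda/s$ exceeds a large constant, then $\|X_0\|+\|X_0P_U\|_F\lesssim s/(N\Lambda)$.
\end{lemma}

The polynomial $\cT(X_0)=(1-|\eta_\star|^2)-\cT(P_U^\perp/N)$ vanishes with its derivative on $S$, so $X_0\in\mathcal K^\perp$. By Lemma~\ref{lemgap}, $\Id-\cM$ has an inverse of norm at most $2$ on $\mathcal K^\perp$. The least norm solution is thus
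\[
\Xc=\cR(\Id-\cM)^{-1}X_0=\cR X_0+\cR(\Id-\cM)^{-1}\cM X_0 .
\]
Since $X_0$ is Hermitian, $\|\cM X_0\|_F\le\|X_0-\cR X_0\|_F\le2\|X_0P_U\|_F$. Hence
\[
\|\Xc\|\le\|X_0\|+4\|X_0P_U\|_F\lesssim\frac s{N\Lambda}.
\]
The matrix $\Xc$ is Hermitian, because the minimizer is unique, and $\Xc=\cR\Xc$. This proves (i).

\subsection{Equispaced atoms}

Consider the setting of (ii) and write $n=sk$. The range of $U$ consists of the $s$-periodic vectors, and $\eta_\star=(2k+1)^{-1}\sum_{|j|\le k}e(js\theta)$. A least norm solution lies in the range of the adjoint map, so $Q_\star=\cR Y$ for a Toeplitz matrix $Y$.

Suppose that $Q_\star\succeq0$. It is then the matrix of inner products of vectors $x_a$, $a\in\Omega$, with $\sum_a\|x_a\|^2=\tr Q_\star\le1$. Let $\ell\in[0,n]$ be a multiple of $s$. The difference of the coordinate vectors with indices $a$ and $a+\ell$ is orthogonal to the range of $U$. Since $Y$ is Toeplitz, it follows that $d_\ell=\|x_a-x_{a+\ell}\|$ does not depend on $a$. Summing over $-n\le a\le0$ gives $(n+1)d_\ell^2\le4$.

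The vectors $x_a$ with $s\mid a$ are therefore within $2/\sqrt{n+1}$ of $x_0$. They sum to zero because $Q_\star U=0$, so each has norm at most $4/\sqrt{n+1}$. The coefficient of index $2n$ of $1-|\eta_\star|^2$ now gives
\[
\frac1{(2k+1)^2}=|\langle x_n,x_{-n}\rangle|\le\frac{16}{n+1}.
\]
Thus $sk<144k^2$, and $s<144k<72N\Delta$. This proves (ii).\qed

\section{Proof of Lemma~\ref{lemgap}}\label{secgap}

Let $u_\tau=\psi(\tau)/\sqrt N$, and let $\cP_\tau$ be the orthogonal projector onto the matrices $xu_\tau^*+u_\tau z^*$ with $x,z\in\C^\Omega$. Put $I_\ell=\Omega\cap(\Omega+\ell)$ and $w_\ell=|I_\ell|=N-|\ell|$.

\subsection{A single atom}

After conjugation by a diagonal unitary matrix we may take $\tau=0$. Then $\cM=\Pi\cP_0\Pi$ has the same nonzero eigenvalues as $\cP_0\Pi$ on the range of $\cP_0$. The entries of $\cP_0X$ are the row mean plus the column mean minus the overall mean of $X$. The range of $\cP_0$ is the direct sum of the constant matrices, the matrices $(f(a)-f(-b))_{a,b}$, and the matrices $(f(a)+f(-b))_{a,b}$, where $f$ has mean zero on $\Omega$.

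The constants give the eigenvalue $1$. On the diagonal $a-b=\ell$, both $a$ and $-b$ run through $I_\ell$, so $\Pi$ annihilates the second summand. On the third summand, $\cP_0\Pi$ acts as $f\mapsto2\mathcal Lf$, where
\[
\mathcal Lf(a)=\frac1N\sum_{b\in\Omega}m_f(a-b),\qquad m_f(\ell)=\frac1{w_\ell}\sum_{j\in I_\ell}f(j).
\]
Let $F(a)=\sum_{j=-n}^af(j)$. For $-n\le a<n$ we have $I_{a+1+n}=[a+1,n]$ and $I_{a-n}=[-n,a]$, whence
\[
\mathcal Lf(a+1)-\mathcal Lf(a)=\frac1N\Big(\frac{-F(a)}{n-a}-\frac{F(a)}{n+1+a}\Big)=\frac{F(a)}{(a-n)(a+n+1)} .
\]
Suppose $f$ is a monic algebraic polynomial of degree $k\in[1,N-1]$ with mean zero. Then $F$ is a polynomial with leading term $a^{k+1}/(k+1)$ that vanishes at $n$ and at $-n-1$. The right side above is a polynomial with leading term $a^{k-1}/(k+1)$, so $\mathcal Lf$ is a polynomial with leading term $a^k/(k(k+1))$. Thus $\mathcal L$ is triangular in a basis of such polynomials, with diagonal entries $1/(k(k+1))$. This proves the first claim.

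\subsection{Several atoms}

Montgomery and Vaughan \cite[Theorem 1]{MV} proved that the matrix with zero diagonal and off-diagonal entries $1/\sin\pi(\tau-\tau')$ has norm at most $1/\Delta$. Summing a geometric series, one deduces that
\begin{equation}\label{sieve}
\big\|U_E^*U_E-|E|\,I\big\|\le1/\Delta\qquad\text{for every interval }E\subseteq\Omega .
\end{equation}
In particular $\|P_U-\sum_\tau u_\tau u_\tau^*\|\le1/\Lambda$. For a Toeplitz matrix $X$ with $\|X\|_F=1$, this gives
\begin{align*}
\langle X,\cM X\rangle&=\|XP_U\|_F^2+\|P_UX\|_F^2-\|P_UXP_U\|_F^2\\
&\le\sum_\tau\big(\|Xu_\tau\|^2+\|X^*u_\tau\|^2-|u_\tau^*Xu_\tau|^2\big)+O(1/\Lambda)
=\sum_\tau\|\cP_\tau X\|_F^2+O(1/\Lambda).
\end{align*}
The operator $\sum_\tau\Pi\cP_\tau\Pi$ has the same nonzero eigenvalues as the block operator $(\cP_\tau\Pi\cP_{\tau'})_{\tau,\tau'}$. By the single atom case, the block diagonal part of the latter has $2s$ eigenvalues equal to $1$, and its other eigenvalues are at most $1/3$. We claim that
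\begin{equation}\label{offdiag}
\|\cP_\tau\Pi\cP_{\tau'}\|\lesssim(N\delta)^{-1/2},\qquad\delta=|\tau-\tau'|>0 .
\end{equation}
Given this, the off-diagonal part has norm $\lesssim\sum_{j\le s}(j\Lambda)^{-1/2}\lesssim\sqrt{s/\Lambda}$. By Weyl's inequality, the $(2s+1)$th largest eigenvalue of $\cM$ is at most $\frac13+O(\sqrt{s/\Lambda})$. The first $2s$ eigenvalues are accounted for by $\mathcal K$, and the lemma follows.

To prove \eqref{offdiag}, write a unit element of the range of $\cP_\tau$ as $X=xu_\tau^*+u_\tau z^*$ with $\|x\|,\|z\|\le1$. Its $\ell$th diagonal sum is $e(-\ell\tau)\beta(\ell)$, where
\[
\beta(\ell)=N^{-1/2}\Big(\sum_{a\in I_\ell}x_ae(a\tau)+\sum_{b\in I_{-\ell}}\bar z_be(-b\tau)\Big).
\]
By Cauchy--Schwarz, $|\beta(\ell)|\le2\sqrt{w_\ell/N}$ and $\beta$ has total variation at most $4$. Define $X'$ and $\beta'$ in the same way for $\tau'$. Then
\[
\langle\Pi X,\Pi X'\rangle=\sum_\ell e(\ell(\tau-\tau'))\,\overline{\beta(\ell)}\beta'(\ell)/w_\ell .
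\]
Each term is $O(1/N)$, so those with $w_\ell<1/\delta$ contribute $O(1/(N\delta))$. On the remaining interval of indices, $\bar\beta\beta'/w$ has total variation $\lesssim\sqrt{\delta/N}+N^{-1}\log(N\delta)\lesssim\sqrt{\delta/N}$. Summation by parts bounds the sum over that interval by $O(\delta^{-1}\sqrt{\delta/N})$, which gives \eqref{offdiag}.\qed

\section{Proof of Lemma~\ref{lemerr}}\label{secerr}

Let $D$ be the positive multiple of $\diag(k)_{k\in\Omega}$ with $\tr D^2=N$, and let $V=[U,DU]$. Then $\eta_\star=V(V^*V)^{-1}\binom\sigma0$. The diagonals of $D$ and $D^2$ have size and total variation $O(1)$, and $\tr D=0$. Hence \eqref{sieve} and summation by parts give $\|V^*V/N-I\|\lesssim1/\Lambda$. Consequently
\[
\|\eta_\star-U\sigma/N\|\lesssim\frac{\sqrt{s/N}}\Lambda,\qquad\|U\sigma/N\|\lesssim\sqrt{s/N},\qquad\|P_U-UU^*/N\|_F\le\frac{\sqrt s}\Lambda .
\]
Up to an error of Frobenius norm $O(s/(N\Lambda))$, the matrix $X_0$ therefore equals $-\Pi B$, where
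\[
B=N^{-2}\sum_{\tau\ne\tau'}\sigma_\tau\bar\sigma_{\tau'}\psi(\tau)\psi(\tau')^* .
\]
For $\ell\geq0$, the $\ell$th diagonal sum of $\psi(\tau)\psi(\tau')^*$ is
\[
\frac{e(N(\tau'-\tau)/2)\,e(-\ell\tau')-e(-N(\tau'-\tau)/2)\,e(-\ell\tau)}{2i\sin\pi(\tau'-\tau)} .
\]
So the $\ell$th diagonal sum of $B$ is $\sum_\tau h_\tau e(-\ell\tau)$, with $h$ independent of $\ell$. The Montgomery--Vaughan inequality gives $\|h\|\le\sqrt s/(N^2\Delta)$, and hence $\sum_\tau|h_\tau|\le s/(N\Lambda)$. Thus
\[
\Pi B=\sum_\tau\big(h_\tau\Gamma_\tau+\bar h_\tau\Gamma_\tau^*\big),
\]
where $\Gamma_\tau$ has entries $e(-(a-b)\tau)/(N-a+b)$ for $a>b$, $1/(2N)$ for $a=b$, and $0$ for $a<b$. It remains to show that $\|\Gamma_\tau\|$, $\|\Gamma_\tau P_U\|_F$ and $\|\Gamma_\tau^*P_U\|_F$ are $O(1)$.

Since $N-a+b=(n-a)+(n+b)+1$, the matrix $\Gamma_\tau$ with its rows reversed is dominated entrywise by the Hilbert matrix. Hence $\|\Gamma_\tau\|\le\pi$. Next let $\delta=|\tau-\tau'|>0$ and $w=n+1-a$. The triangle inequality and summation by parts give, respectively, the two bounds in
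\[
N|(\Gamma_\tau u_{\tau'})_a|^2\lesssim\min\Big(\log\frac{3N}w,\ \frac1{w\delta}\Big)^2\le\Big(\log\frac{3N}w\Big)^{3/2}(w\delta)^{-1/2}.
\]
Summing over $1\le w\le N$ gives $\|\Gamma_\tau u_{\tau'}\|^2\lesssim(N\delta)^{-1/2}$. Therefore
\[
\|\Gamma_\tau P_U\|_F^2\lesssim\sum_{\tau'\in S}\|\Gamma_\tau u_{\tau'}\|^2\lesssim1+\sqrt{s/\Lambda}\lesssim1 .
\]
The same argument with $w=n+1+a$ applies to $\Gamma_\tau^*$.\qed

\section{Proof of Theorem~\ref{thm2}}

From now on $N$ is large and $L=\log N$. Fix an even integer $n_0\in[n/1.05,\,0.96n]$, so that $\Delta\geq2/n_0$. Put
\[
\Omega_0=\{-n_0,\dots,n_0\},\quad d=\lfloor1.96n\rfloor,\quad\Omega_1=\{-n,\dots,n-d\},\quad\omega(\theta)=\min\big(1,N^2\operatorname{dist}(\theta,S)^2\big).
\]
Let $\cV$ be the space of real trigonometric polynomials of degree at most $d$ that vanish with their derivative on $S$. Bernstein's inequality for $r''$ gives
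\begin{equation}\label{bern}
|r|\le20\|r\|_\infty\,\omega\qquad(r\in\cV).
\end{equation}

We use two facts about the squared Fej\'er kernel $\Phi$ of degree $n_0$, normalized by $\Phi(0)=1$. Both hold for $\Delta\geq2/n_0$ and $n_0\geq128$. They concern the interpolation of values and derivatives on $S$ by combinations of $\Phi(\cdot-\tau)$ and $\Phi'(\cdot-\tau)/N$, $\tau\in S$.

First, the normalized interpolation matrix is within distance $1/2$ of the identity as an operator on $\ell^\infty$ \cite[Section 2]{CFG}. So the interpolant $\mathcal Ih$ of $h$ has weights $O([h])$, where $[h]=\max_{\tau\in S}(|h(\tau)|+|h'(\tau)|/N)$. Since $|\Phi|+|\Phi'|/N\lesssim(1+N|\theta|)^{-4}$, it follows that
\begin{equation}\label{interp}
\|\mathcal Ih\|_\infty+\frac Ns\|\mathcal Ih\|_1\lesssim[h]\lesssim\|h\|_\infty\qquad(h\in\C^\Omega).
\end{equation}
Second, by \cite[Lemma 2.4]{CFGnoise}, the interpolant $\eta_0$ with values $\sigma_\tau$ and zero derivatives satisfies
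\begin{equation}\label{nondeg}
1-|\eta_0|^2\gtrsim\omega .
\end{equation}

\subsection{All frequencies}

For $D\subseteq\Omega_0$ with $U_D$ injective, and for $H\succeq0$, define
\begin{equation}\label{flat}
G=U_D(U_D^*U_D)^{-1},\qquad H^\flat=(I-GU^*)H(I-UG^*).
\end{equation}
Then $H^\flat\succeq0$ and $H^\flat U=0$, and $\cT(H^\flat-H)$ has degree at most $n+n_0\le d$.

Take $D=\Omega_0$ and $Q_0=(I/N)^\flat$. By \eqref{sieve}, $\|Q_0\|\lesssim1/N$, so $\cT(Q_0)$ is a bounded element of $\cV$. If $U^*x=0$, then $Nx^*Q_0x=\|x-UG^*x\|^2\geq\|x\|^2$. By \eqref{bern} and \eqref{nondeg}, the polynomial $1-|\eta_0|^2-\gamma\cT(Q_0)$ is nonnegative for a small constant $\gamma>0$. By Fej\'er--Riesz it equals $|f|^2$, where $f$ has frequencies in $[0,d]$ and $\|f\|_\infty\le1$.

The matrix $F$ with columns $e(t\theta)f(\theta)\in\C^\Omega$, $t\in\Omega_1$, has norm at most $1$. Since $|\Omega_1|\asymp N$, the matrix $Q=\gamma Q_0+FF^*/|\Omega_1|$ proves (i).

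\subsection{Ansatz for random frequencies}

Let $J=\lfloor L^{5/4}\rfloor$. We realize $T$ as the union of $9J$ independent \emph{batches}, each containing every element of $\Omega$ independently with probability $p$, where $1-(1-p)^{9J}=M/N$. Put
\[
m=pN,\qquad\kappa=pL^{-5/4}.
\]
Then $M\le9Jm\le2M$, so \eqref{size} gives $m\geq L^{5/2}(N^{1/2}+N^{1/3}s^{2/3})$. We use this in the form
\begin{equation}\label{params}
p^2N\geq L^5,\qquad s/m\le L^{-5/2},\qquad(s/m)^2\le pL^{-7},\qquad1/N\le s/N\le\kappa .
\end{equation}
An event holds \emph{with high probability} (w.h.p.) if its failure probability can be made smaller than any prescribed power of $1/N$, at the cost of the implied constants. We take union bounds over polynomially many such events without comment. The concentration inequalities are collected in Appendix~\ref{app}.

Polynomials are measured in the norm
\[
\|r\|_\kappa=\max\Big(\|r\|_\infty,\ \kappa^{-1/2}\|r-\hat r(0)\|_2,\ \kappa^{-1}\max_{\ell\neq0}|\hat r(\ell)|\Big).
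\]
For a constant $K\geq1$, let
\[
\cC(K)=\{P\in\cV:\ P\geq\omega/K,\ \|P\|_\kappa\le K\}.
\]
The following three lemmas are proved in Sections~\ref{secflat}--\ref{secFR}. The first bounds the cost of forcing a matrix to annihilate $U$. The second provides $\eta$. The third is the Fej\'er--Riesz theorem for random sets.

\begin{lemma}\label{lemflat}
W.h.p., every batch $A$ satisfies $|A|\lesssim m$ and $\|U_A\|^2\lesssim m$, and the following holds whenever $D$ is the intersection of a batch with $\Omega_0$. The matrix $U_D$ is injective. If $H\succeq0$ is supported on the union of two batches, $\|H\|\lesssim1/m$ and $\|U^*HU\|\le\epsilon\lesssim1$, then
\[
\|H^\flat\|\lesssim1/m\qquad\text{and}\qquad\|\cT(H^\flat-H)\|_\kappa\lesssim\sqrt\epsilon .
\]
\end{lemma}

\begin{lemma}\label{lemeta}
W.h.p., $J$ batches determine a polynomial $\eta$, with frequencies in their union, such that $\eta(\tau)=\sigma_\tau$ on $S$ and $1-|\eta|^2\in\cC(K)$ with $K=O(1)$.
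\end{lemma}

\begin{lemma}\label{lemFR}
Fix $K$ and $P\in\cC(K)$. W.h.p., uniformly in $P$, the union of $3J$ batches supports a matrix $Q\succeq0$ with $\cT(Q)=P$ and $\|Q\|\le C_K/m$.
\end{lemma}

Divide the batches into three groups $\mathcal B_0,\mathcal B_1,\mathcal B_2$ of $3J$ each. Use $\mathcal B_0$ to obtain $\eta$ from Lemma~\ref{lemeta}, and to choose the set $D$ in \eqref{flat}. For $i=1,2$ let
\[
Q_i=\frac1J\sum_{A\in\mathcal B_0\cup\mathcal B_i}(m^{-1}1_A)^\flat,\qquad P_i=\tfrac12(1-|\eta|^2)-\gamma\cT(Q_i).
\]
Each $\cT(m^{-1}1_A)$ is a bounded constant, so Lemma~\ref{lemflat} gives $\cT(Q_i)\in\cV$ and $\|\cT(Q_i)\|_\kappa\lesssim1$. By \eqref{bern}, $P_i\in\cC(4K)$ if the constant $\gamma>0$ is small enough.

The polynomial $P_i$ is independent of the group $\mathcal B_{3-i}$. Lemma~\ref{lemFR}, applied to that group conditionally on the other two, gives a Gram matrix $Q_i'\succeq0$ of $P_i$. Set
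\[
Q=\gamma(Q_1+Q_2)+Q_1'+Q_2' .
\]
Then $(\eta,Q)$ is a certificate on $T$, and $\|Q\|\lesssim1/m\lesssim L^{5/4}/M$. Every batch occurs in $Q_1$ or in $Q_2$. So for $x\in\C^T$ with $U^*x=0$,
\[
x^*Qx\geq\frac\gamma{Jm}\sum_A\|1_A(x-UG^*x)\|^2\geq\frac\gamma{Jm}\|x-U_TG^*x\|^2\geq\frac\gamma M\|x\|^2 .
\]
Finally, $U_T$ is injective because $U_D$ is, and $1-|\eta|^2\geq\omega/K$. This proves (ii).\qed

\subsection{Unique recovery}

We now prove Corollary~\ref{cor}. The affine hull of the matrices $\sigma'\sigma'^*$, over all vectors $\sigma'$ with unimodular entries, consists of all Hermitian matrices with unit diagonal. Fix at most $s^2$ patterns $\sigma'$ that span it. With probability at least $1-N^{-7}$, Theorem~\ref{thm2}(ii) applies to all of them and to $\sigma$.

Let $(\eta,Q)$ be the certificate for $\sigma$, and put
\[
Y=\begin{bmatrix}Q+\eta\eta^*&-\eta\\-\eta^*&1\end{bmatrix}\succeq0,\qquad V=\begin{bmatrix}U_T\\\sigma^*\end{bmatrix}.
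\]
Since $Q$ has maximal rank, the kernel of $Y$ in $\C^T\oplus\C$ is the range of $V$. Every feasible $X$ in \eqref{primal} satisfies $0\le\tr(XY)=u_0+t-2\|\mu\|_{\rm TV}$, with equality for the feasible matrix $V\diag(|\alpha_\tau|)V^*$. So every optimal $X$ has the form $VWV^*$, with $W\sigma=\alpha$.

If $(\eta',Q')$ is the certificate for $\sigma'$, then
\[
u_0=\tr\big(U_TWU_T^*(Q'+\eta'\eta'^*)\big)=\tr(W\sigma'\sigma'^*).
\]
Thus $\tr(WE)$ takes the same value on all Hermitian $E$ with unit diagonal. This forces $W$ to be diagonal, and then $W=\diag(|\alpha_\tau|)$. Lastly, if $1_T\psi(\theta)$ is in the range of $U_T$, then $1-|\eta(\theta)|^2=\cT(Q)(\theta)=0$, so $\theta\in S$.\qed

\section{Proof of Lemma~\ref{lemflat}}\label{secflat}

By \eqref{B}, \eqref{C}, \eqref{sieve} and \eqref{params}, the following hold w.h.p.
\begin{itemize}
\item Every batch has $|A|\lesssim m$ and $\|U_A\|^2\lesssim m+sL\lesssim m$.
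\item For any two batches, equal or not, each $\ell\neq0$ has $O(p^2N)$ representations as a difference of an element of one and an element of the other.
\item $\|U_D^*U_D-pU_{\Omega_0}^*U_{\Omega_0}\|\lesssim\sqrt{smL}=o(m)$, and hence $U_D^*U_D\succeq cmI$.
\item Every entry of $(U_D-pU_{\Omega_0})^*\psi(\theta)$ is $O(\sqrt{mL})$, uniformly in $\theta$.
\end{itemize}
It follows that $\|G\|\lesssim m^{-1/2}$, that the rows of $G$ have norm $O(\sqrt s/m)$, and that
\begin{equation}\label{Gpsi}
\|G^*\psi(\theta)\|^2\lesssim\varphi(\theta)+sL/m,\qquad\varphi:=N^{-2}\|U_{\Omega_0}^*\psi\|^2,\qquad\textstyle\int\varphi\le s/N .
\end{equation}
We have $H^\flat-H=-ZG^*-GZ^*$ with $Z=HU-\frac12GU^*HU$. Since $\|HU\|^2\le\|H\|\,\|U^*HU\|$, we get $\|Z\|\lesssim\sqrt{\epsilon/m}$. This gives the bound on $\|H^\flat\|$.

Let $r=\cT(ZG^*)$, so that $|r|\le\|Z^*\psi\|\,\|G^*\psi\|$. Both $Z$ and $G$ have $O(m)$ nonzero rows. Hence $\|Z^*\psi\|^2\lesssim\epsilon$ and $\|G^*\psi\|\lesssim1$, and $\|r\|_\infty\lesssim\sqrt\epsilon$. Next, $\int\|Z^*\psi\|^2=\|Z\|_F^2\lesssim\epsilon s/m$, so \eqref{Gpsi} and \eqref{params} give
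\[
\|r\|_2^2\lesssim\epsilon s/N+\epsilon L(s/m)^2\lesssim\epsilon\kappa .
\]
For $\ell\neq0$, the coefficient $\hat r(\ell)$ is a sum of $O(p^2N)$ inner products of a row of $Z$ with a row of $G$. Thus
\[
|\hat r(\ell)|\lesssim p^2N\sqrt{\epsilon/m}\,\frac{\sqrt s}m=p\sqrt{\epsilon s/m}\le\sqrt\epsilon\,\kappa .
\]
These three bounds give $\|r\|_\kappa\lesssim\sqrt\epsilon$.\qed

\section{Proof of Lemma~\ref{lemeta}}

Let $A_0,\dots,A_{J-1}$ be the batches, and let $\epsilon=\sqrt{sL/m}=o(1)$. Starting from $x_0=\eta_0$, define
\[
z_i=p^{-1}1_{A_i}x_i,\qquad x_{i+1}=\mathcal I(x_i-z_i),\qquad z=\sum_{i<J}z_i .
\]
All these polynomials have degree at most $n_0$. On $S$, $z$ has the same values and derivatives as $x_0-x_J$.

By \eqref{interp}, the bound $\|x_i\|_\infty+(N/s)\|x_i\|_1\le C2^{-i}$ holds for $i=0$. If it holds for some $i$, then
\begin{equation}\label{xi}
\|x_i\|_2\lesssim2^{-i}\sqrt{s/N},\qquad\|\hat x_i\|_\infty\lesssim2^{-i}s/N .
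\end{equation}
Since $A_i$ is independent of $x_i$, \eqref{sup} gives $\|x_i-z_i\|_\infty\lesssim2^{-i}\epsilon$ w.h.p. By \eqref{interp}, the bound then holds for $i+1$, with a factor $O(\epsilon)$ to spare. Hence $\|z-\eta_0\|_\infty\lesssim\epsilon$ and $[z-\eta_0]\lesssim2^{-J}$.

To make the interpolation exact, run the same recursion from each of the $2s$ interpolants whose data $(h(\tau),h'(\tau)/N)_{\tau\in S}$ form a coordinate vector. This gives $2s$ bounded polynomials supported on the batches, whose data matrix is entrywise within $O(2^{-J})$ of the identity. As $2^{-J}$ is smaller than any power of $1/N$, some combination $z'$ of them has $[z+z'-\eta_0]=0$ and $\|z'\|_\infty\le N^{-2}$. Put $\eta=z+z'$.

The polynomial $|\eta|^2-|\eta_0|^2$ lies in $\cV$ and has supremum norm $o(1)$. So \eqref{bern} and \eqref{nondeg} give $1-|\eta|^2\gtrsim\omega$. Also $|\eta|^2\lesssim|\eta_0|^2+\epsilon^2$, whence $\||\eta|^2\|_2^2\lesssim s/N+\epsilon^4\lesssim\kappa$.

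It remains to bound the coefficients of $|\eta|^2$ of index $\ell\ne0$. The contribution of $z'$ is $O(N^{-2})$. For $i\geq j$, condition on the batches before $A_i$ and consider
\[
\sum_a|\hat z_i(a)|\,|\hat z_j(a-\ell)| .
\]
By \eqref{xi}, each term is $\lesssim2^{-i-j}(s/m)^2$. The conditional mean of the sum is at most $\|x_i\|_2^2$ if $i=j$, and at most $\|x_i\|_2\|z_j\|_2$ if $i>j$. Since $\|z_j\|_2\lesssim2^{-j}\epsilon$, in both cases the mean is
\[
\lesssim2^{-i-j}\epsilon\sqrt{s/N}=2^{-i-j}\sqrt{pL}\,s/m .
\]
By \eqref{C} and \eqref{params}, the sum is $\lesssim2^{-i-j}\kappa$ w.h.p. Summing over $i$ and $j$ completes the proof.\qed

\section{Proof of Lemma~\ref{lemFR}}\label{secFR}

In this section the constants depend on $K$.

\subsection{The spectral factor}

Let $P\in\cC(K)$. Choosing the outer factor in the Fej\'er--Riesz theorem, we can write $P=\lambda|1-g|^2$, where $g$ has frequencies in $[1,d]$ and $\log\lambda=\int\log P$. Note that $g=1$ on $S$. We claim that
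\begin{equation}\label{g}
\lambda\asymp1,\qquad\|g\|_\infty\lesssim1,\qquad\|g\|_2^2\lesssim\kappa,\qquad\|\hat g\|_\infty\lesssim\kappa .
\end{equation}
The set $\{\omega<1\}$ has measure at most $2s/N=o(1)$, so $\beta:=\int P\asymp1$. Let $v=P/\beta-1$. Then $\int v=0$ and $\int v^2\lesssim\kappa$. Where $\omega=1$, the function $1+v$ is bounded below, so $\log(1+v)\geq v-Cv^2$. The integral of $|\log(1+v)|+|v|$ over $\{\omega<1\}$ is $O(s/N)$, because $\omega/K\le P\le K$. Therefore $\log(\lambda/\beta)\geq-C\kappa$.

Since $\beta=\lambda(1+\|g\|_2^2)$, the first three bounds in \eqref{g} follow. The last one follows from the identity
\begin{equation}\label{coef}
\hat P(\ell)/\lambda=-\hat g(\ell)+\widehat{|g|^2}(\ell)\qquad(\ell\geq1).
\end{equation}

\subsection{An approximate sum of squares}\label{onestep}

We show that three batches yield, with probability $1-o(1)$, a matrix $Q\succeq0$ supported on their union with
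\begin{equation}\label{step}
\cT(Q)\in\cV,\qquad\|Q\|\lesssim1/m,\qquad\|\cT(Q)-P\|_\kappa=o(1),
\end{equation}
uniformly in $P\in\cC(K)$.

Let $A$ be the intersection of the first batch with $\Omega_1$. Let $B$ be the second batch, with indicator variables $\xi_a$, and let $\Xi=p^{-1}1_B$. The third batch provides $D$ in \eqref{flat}. Let $R$ be the matrix whose column $t$ is $e(t\theta)g(\theta)$ for $t\in A$ and zero otherwise. With $\nu=p|\Omega_1|\asymp m$, put
\[
F=1_A-\Xi R,\qquad H=\frac\lambda\nu FF^*,\qquad Q=H^\flat .
\]
Thus we shift the spectral factor by each $t\in A$, keep its dominant coefficient, and sample the others. The polynomial $\cT(H)$ has degree at most $d$, so $\cT(Q)\in\cV$.

By \eqref{g}, Lemma~\ref{lemsub} and $\kappa L\le p$, w.h.p.\ the matrix $R$ and its rows $R_a$ satisfy
\begin{equation}\label{R}
\max_a\|R_a\|^2\lesssim p\kappa,\qquad\|R\|^2\lesssim p,\qquad\|\Xi R\|\lesssim1 .
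\end{equation}
The first two of these events depend only on $A$. The third gives $\|H\|\lesssim1/m$.

Let $U_a$ be the $a$th row of $U$. Since $g=1$ on $S$,
\[
U^*F=U^*(I-\Xi)R=\sum_a(1-\xi_a/p)\,U_a^*R_a .
\]
Conditionally on $A$, the summands are independent and centered, and they have norm $\lesssim\sqrt{s\kappa/p}$. The variance parameter in \eqref{B} is at most
\[
p^{-1}\max\big(\|U\|^2\max_a\|R_a\|^2,\ s\|R\|^2\big)\lesssim\kappa N .
\]
Hence $\|U^*F\|^2\lesssim\kappa NL$ and $\|U^*HU\|\lesssim L^{-1/4}$. Lemma~\ref{lemflat} gives $\|Q\|\lesssim1/m$ and $\|\cT(Q-H)\|_\kappa=o(1)$.

It remains to compare $\cT(H)$ with $P$. By \eqref{sup}, every column of $(\Xi-I)R$ is a polynomial of supremum norm $O(L^{-1/8})$. Also $|A|/\nu=1+o(1)$. So $\|\cT(H)-P\|_\infty=o(1)$. For $1\le\ell\le d$, \eqref{coef} gives
\begin{equation}\label{three}
\lambda^{-1}\big(\widehat{\cT(H)}(\ell)-\hat P(\ell)\big)=(1-\rho_\ell)\hat g(\ell)+\Big(\frac{|A|}\nu-1\Big)\widehat{|g|^2}(\ell)+\phi_\ell,
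\end{equation}
where
\[
\rho_\ell=\frac{|(A+\ell)\cap B|}{p\nu},\qquad\phi_\ell=\sum_a\Big(\frac{\xi_a\xi_{a-\ell}}{p^2}-1\Big)W_{a,a-\ell},\qquad W=\frac{RR^*}\nu .
\]
Since $p^2N\geq L^5$, w.h.p.\ $\rho_\ell=1+o(1)$ uniformly in $\ell$. By \eqref{g}, the first two terms of \eqref{three} are then $o(\kappa)$, and their squared moduli sum to $o(\kappa)$.

For the third term, \eqref{R} gives $|W_{ab}|\lesssim\kappa/N$ and $\|W\|_F^2\le\|W\|\tr W\lesssim\kappa/N$. Conditionally on $A$, \eqref{B} gives
\[
|\phi_\ell|\lesssim\frac\kappa N\Big(\frac{\sqrt{NL}}p+\frac L{p^2}\Big)=o(\kappa)
\]
w.h.p. Moreover $\E\sum_\ell|\phi_\ell|^2\lesssim p^{-2}\|W\|_F^2\lesssim\kappa L^{-5}$. By Markov's inequality, $\sum_\ell|\phi_\ell|^2\le\kappa/L$ with probability $1-o(1)$. Negative $\ell$ follow by conjugation, and \eqref{step} is proved.

\subsection{Iteration}

We construct matrices $Q_j\succeq0$ and polynomials $r_j\in\cV$ such that
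\begin{equation}\label{inv}
P=\cT(Q_j)+2^{-j}(P+r_j),\qquad\|r_j\|_\kappa\le\frac1{80K},\qquad\|Q_j\|\le(1-2^{-j})\frac Cm,
\end{equation}
starting from $Q_0=0$ and $r_0=0$. By \eqref{bern}, $P+2r_j\in\cC(2K)$. Apply Section~\ref{onestep} to this polynomial with three unused batches. With conditional probability at least $1/2$ we obtain $Q\succeq0$ with $\|Q\|\le C/m$ such that $r_{j+1}:=P+2r_j-\cT(Q)$ lies in $\cV$ and has $\|r_{j+1}\|_\kappa\le1/(80K)$. In that case $Q_{j+1}=Q_j+2^{-j-1}Q$ satisfies \eqref{inv}. Otherwise we discard the three batches and try again.

Out of $J$ attempts, at least $J/4$ succeed, except with probability $e^{-cJ}$. Let $\Sigma$ be the set of polynomials in $\cV$ that have a Gram matrix $Q\succeq0$ supported on the $3J$ batches with $\|Q\|\le C/m$. We have shown that w.h.p.\ the $L^2$ distance from $P$ to $\Sigma$ is $O(2^{-J/4})$, which is less than $N^{-4}$.

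\subsection{Exact representation}

The set $\Sigma$ is convex and compact. Let $(b_i)$ be an $L^2$-orthonormal basis of $\cV$. It has at most $2N$ elements, and $\|b_i\|_\kappa\le N$. By \eqref{bern}, all the polynomials $P\pm N^{-2}b_i$ lie in $\cC(2K)$. After enlarging $C$, w.h.p.\ they are therefore all within distance $N^{-4}$ of $\Sigma$.

Suppose that $P\notin\Sigma$. Then some unit vector $v\in\cV$ satisfies $\langle v,P'-P\rangle\le0$ for all $P'\in\Sigma$. Choose $i$ and a sign with $\pm\langle v,b_i\rangle\geq(2N)^{-1/2}$. The distance from $P\pm N^{-2}b_i$ to $\Sigma$ is then at least $N^{-2}(2N)^{-1/2}>N^{-4}$, a contradiction. So $P\in\Sigma$.\qed

\section{Proof of Theorem~\ref{thm3}}

Let $q=M/N\le L^{-2}$. Let $\xi_a$ be the indicator of $a\in T$ and $\zeta_a=\xi_a-q$, both extended by zero outside $\Omega$. Put $x=U\alpha$, so that $y=1_Tx$. By Hoeffding's inequality, $\chi:=\max_a|x_a|^2\lesssim sL$ w.h.p. We fix such an $\alpha$. The hypotheses on $M$ and $s$ give
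\begin{equation}\label{beta}
\beta:=\chi\big(\sqrt q\,ML^{3/2}+L^{5/2}\big)\lesssim s^2L^{-1/2}.
\end{equation}
Define a matrix $Y$ with zero diagonal by
\[
Y_{ab}=\xi_a\xi_b\sum_{j-k=a-b}\zeta_j\zeta_kx_j\bar x_k\qquad(a\neq b).
\]
On $T\times T$ its entries depend only on $a-b$. Every feasible pair $(\eta,H)$ in \eqref{dual} therefore has $\tr(YH)=0$. Since also $\tr H=1$,
\begin{equation}\label{weak}
(1-q)^2|\eta^*y|^2\le(1-q)^2y^*Hy\le\|(1-q)^2yy^*-Y\| .
\end{equation}
We show that the right side is $O(\beta)$ w.h.p., by splitting the sum that defines $Y$ into three parts.

\emph{Two distinct indices.} The terms with $(j,k)=(a,b)$ give $(1-q)^2yy^*$, up to a diagonal matrix of norm at most $\chi$.

\emph{Three distinct indices.} The terms with $j=b$ or $k=a$ give a matrix whose entries are bounded by $\chi\,\xi_a\xi_b(|\zeta_{2b-a}|+|\zeta_{2a-b}|)$. By \eqref{C}, its absolute row and column sums are $\lesssim\chi(qM+L)\lesssim\beta$ w.h.p. So is its norm.

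\emph{Four distinct indices.} Let $Y'$ be the remaining part. Give each element of $\Omega$ an independent uniform color in $\{1,2,3,4\}$. Let $T_i$ be the part of $T$ of color $i$, and let $h_i=\sum_j\zeta_jx_je(j\theta)$, the sum being over the indices of color $i$. Then
\[
Y'=4^4\,\E_{\rm colors}Y'',\qquad Y''=1_{T_1}(\hat g(a-b))_{a,b}1_{T_2},\qquad g=h_3\bar h_4 .
\]
For a fixed coloring, $T_1$, $T_2$ and $g$ are independent. By \eqref{B} and \eqref{C}, w.h.p.
\[
\|g\|_\infty\lesssim\chi(ML+L^2),\qquad\|\hat g\|_\infty\lesssim\chi(qM+L).
\]
Lemma~\ref{lemsub} then gives $\|Y''\|\lesssim\sqrt{qL}\,\|g\|_\infty+L\|\hat g\|_\infty\lesssim\beta$ w.h.p. Since always $\|Y''\|\le N^4$, there is a constant $C$ with $\E(\|Y''\|-C\beta)_+\le N^{-20}$. By Jensen's inequality the same bound holds with $4^{-4}Y'$ in place of $Y''$. Markov's inequality gives $\|Y'\|\lesssim\beta+1$ with probability at least $1-N^{-20}$.

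By \eqref{beta} and \eqref{weak}, the value of \eqref{dual} is $O(sL^{-1/4})$. For large $N$ this is less than $s/2=\frac12\|\mu\|_{\rm TV}$.\qed

\appendix
\section{Auxiliary concentration bounds}\label{app}

Let $X_k$ be independent random matrices of dimensions $O(N)$ with $\|X_k\|\le\varrho$. The matrix Bernstein and Chernoff inequalities \cite[Theorems 1.6 and 1.1]{Tropp} imply that, w.h.p.,
\begin{align}
\Big\|\sum X_k\Big\|&\lesssim\sqrt{vL}+\varrho L&&\text{if }\E X_k=0,\label{B}\\
\Big\|\sum X_k\Big\|&\lesssim\Big\|\sum\E X_k\Big\|+\varrho L&&\text{if }X_k\succeq0,\label{C}
\end{align}
where $v=\max(\|\sum\E X_kX_k^*\|,\|\sum\E X_k^*X_k\|)$.

We also apply these bounds to scalar sums in which each term depends on two members of a family of independent variables, and each variable enters at most two terms. An example is $\sum_ac_a\xi_a\xi_{a-\ell}$ with $\ell\ne0$. Such a sum splits into three sums of independent terms, so \eqref{B}, \eqref{C} and the usual variance bound remain valid up to constants.

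The supremum of a polynomial in $\C^\Omega$ is at most twice its maximum over a suitable grid of $O(N)$ points. Hence, for a fixed $x\in\C^\Omega$ and a batch $A$, \eqref{B} gives w.h.p.
\begin{equation}\label{sup}
\|p^{-1}1_Ax-x\|_\infty\lesssim\sqrt{L/p}\,\|x\|_2+(L/p)\|\hat x\|_\infty .
\end{equation}

The last bound is of the type proved for random submatrices in \cite{RV}.

\begin{lemma}\label{lemsub}
Let $g$ be a trigonometric polynomial. Let $A,B\subseteq\Omega$ be independent random sets, each containing every index independently with probability at most $p$. Let $R=(\hat g(a-b))_{a,b\in\Omega}\,1_A$, with rows $R_a$. Then w.h.p.
\begin{gather*}
\max_a\|R_a\|^2\lesssim p\|g\|_2^2+L\|\hat g\|_\infty^2,\qquad\|R\|^2\lesssim p\|g\|_\infty^2+L\|g\|_2^2,\\
\|1_BR\|^2\lesssim p^2\|g\|_\infty^2+pL\|g\|_2^2+L^2\|\hat g\|_\infty^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The full Toeplitz matrix has norm at most $\|g\|_\infty$, and its rows and columns have norm at most $\|g\|_2$. The first bound is the scalar case of \eqref{C}. The second is \eqref{C} applied to $RR^*$, written as a sum over columns. Conditionally on $A$, \eqref{C} applied to $\sum_{a\in B}R_a^*R_a$ gives $\|1_BR\|^2\lesssim p\|R\|^2+L\max_a\|R_a\|^2$, and the third bound follows.
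\end{proof}

\end{document}
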